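# On the Equivalence of Locally Optimal Solutions in Quadratic and Bilevel Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that nonconvex quadratic optimization problems over polytopes (QPs) and bounded bilevel linear optimization problems without coupling constraints (BLPs) can be converted into each other in polynomial time without creating or losing locally optimal solutions. Every QP has a BLP reformulation in which the leader has the same feasible region, exactly the same locally optimal solutions, and the same objective values at them. This extends to bounded bilevel problems without coupling constraints that have a quadratic leader's objective and a convex quadratic follower with a unique response. Conversely, the locally optimal solutions of an optimistic or pessimistic BLP are exactly the projections of the local maximizers of a QP. Neither construction needs a constraint qualification or isolated local optima.

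## 1 Introduction

We study quadratic bilevel problems of the form

$$
\begin{aligned}
\max_x\quad & q(x,y)\\
\text{s.t.}\quad & x\in\mathcal X:=\{x\in\mathbb R^n_+\mid A_1x\le b_1\},\\
& y\in\mathcal R(x):=\operatorname*{argmax}_{\hat y\ge 0}\{(d_2+Cx)^\top\hat y-\hat y^\top G\hat y\mid A_2x+B\hat y\le b_2\}.
\end{aligned}\tag{QBP}
$$

All data are rational, $G$ is positive semidefinite, and $q$ is any polynomial of degree at most two. There are no coupling constraints, that is, $y$ does not occur in the description of $\mathcal X$. Without a follower, (QBP) is a *quadratic optimization problem* (QP). With $C=0$, $G=0$ and $q=a^\top x+d_1^\top y$, it is a *bilevel linear optimization problem* (BLP).

The first two assumptions below hold throughout. The third is used only where stated.

**Assumption 1 (A1).** *$\mathcal X$ is a non-empty polytope.*

**Assumption 2 (A2).** *The follower's constraints define a non-empty polytope for each $x\in\mathcal X$.*

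**Assumption 3 (A3).** *$\mathcal R(x)$ consists of a single point $y(x)$ for each $x\in\mathcal X$.*

For instance, A3 holds for QPs and whenever $G$ is positive definite.

**Computational complexity and reformulations.** Recognizing a local optimum is coNP-hard for QPs [Murty and Kabadi, 1987] and for BLPs [Vicente et al., 1994]. Ahmadi and Zhang [2022] proved that finding one is NP-hard for QPs. Prokopyev and Ralphs [2026] proved the counterpart for BLPs by a separate reduction along the same lines. They also rewrote the Motzkin–Straus QP as a BLP with the same optimal value, and concluded that combinatorial, quadratic and bilevel optimization are fundamentally equivalent.

The standard reformulations support this conclusion for global optima [Audet et al., 1997, Xia et al., 2020], but they do not preserve local optima. In particular, replacing the follower by its optimality conditions can create spurious local solutions [Dempe and Dutta, 2012]. The closest local simulation we know is that of Fearnley et al. [2024], who encode piecewise affine circuits in QPs. It relates KKT points of the QP to approximate stationarity of perturbed circuits, rather than to exact local optima.

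**Local optimality (for the leader).** The *leader's objective* is $F(x):=\max_{y\in\mathcal R(x)}q(x,y)$ in the optimistic version, and the corresponding minimum in the pessimistic version. We write $\operatorname{Loc}(F,Z)$ for the set of local maximizers, not necessarily strict, of $F$ on $Z$. We omit $Z$ when it is the whole feasible region. As in Prokopyev and Ralphs [2026], the *locally optimal solutions* are the points of $\operatorname{Loc}(F)$.

Two examples show what must be overcome. Let $A$ be the adjacency matrix of two disjoint edges, and let $e$ be the all-ones vector. The point $e/4$ is not a local maximizer of $x^\top Ax$ on the simplex. The BLP of Prokopyev and Ralphs maximizes $s-\mu\sum_i\min\{x_i,r_i\}$ subject to $se=Ax+r$, with $x$ in the simplex, $0\le r\le e$ and $\mu$ large. Near $(x,r)=(e/4,0)$ its objective equals $\frac14-(\mu-\frac14)e^\top r$, so this point has become locally optimal.

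In the other direction, let the follower compute $|x|$ for $x\in[0,1]$. Dualizing gives $\max\{\pi x\mid x\in[0,1],\ \pi\in[-1,1]\}$. This QP has the local maximizer $(0,-1)$, although $x=0$ is the leader's worst decision.

Such errors cannot be detected and repaired one at a time, since there may be exponentially many and recognizing local optimality is hard.

**Contribution and outline.** Our main result is that the equivalence nevertheless holds exactly at the local level.

**Theorem 1.** *Assume A1 and A2.*

*(a) Given an instance of (QBP) that satisfies A3, such as a QP, with leader's objective $F$, one can construct in polynomial time a BLP with the same set $\mathcal X$ that satisfies A1–A3. Its leader's objective $f$ satisfies*

$$\operatorname{Loc}(f)=\operatorname{Loc}(F),\qquad f=F\ \text{ on }\operatorname{Loc}(F).$$

*The strict local optima and the global optima also coincide.*

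*(b) Given an optimistic or pessimistic BLP with leader's objective $f$, one can construct in polynomial time a QP, with objective $\Psi(x,w)$ over a polytope, such that $(x,w)\mapsto x$ maps $\operatorname{Loc}(\Psi)$ onto $\operatorname{Loc}(f)$. The fibers of this map are polytopes, and $\Psi(x,w)=f(x)$ on $\operatorname{Loc}(\Psi)$. The Hessian of $\Psi$ has at most $2n+1$ positive eigenvalues.*

Composing the two parts turns every (QBP) satisfying A1–A3 into a single-level QP over a polytope with no spurious local solutions. The hardness theorems of Ahmadi and Zhang and of Prokopyev and Ralphs also become consequences of each other.

Part (a) rests on the following statement. A *cascade* is a piecewise affine function computed by a sequence of linear programs (LPs); see Section 2.2.

**Theorem 2.** *Given a non-empty rational polytope $P$ and a rational quadratic function $q$, one can construct in polynomial time a cascade $f$ on $P$ such that, for every union $Z$ of faces of $P$,*

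$$\operatorname{Loc}(f,Z)=\operatorname{Loc}(q,Z),\qquad f=q\ \text{ on }\operatorname{Loc}(q,Z).$$

One function $f$ works for all $Z$ at once. Hence Theorem 2 also applies to bounded QPs with linear complementarity constraints.

Section 2 develops the tools and applies them to combinatorial local search. Section 3 proves Theorems 1 and 2. Section 4 discusses the assumptions and the limits of the result.

**Additional notation.** Norms, distances and Lipschitz constants refer to $\ell_\infty$ unless marked otherwise. A rational number, vector or inequality is *small* if its encoding length is bounded by a fixed polynomial in that of the instance. An *effective* constant is a positive rational computable from the instance in polynomial time. Small numbers have an effective upper bound, and distinct small numbers are separated by an effective gap.

## 2 Preliminaries and related observations

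### 2.1 Polyhedral facts

We use three standard facts in polynomially bounded dimension [Schrijver, 1986, Chapter 10].

**(F1)** A polyhedron described by small inequalities has small vertices, and its projections are described by small inequalities. Its tangent cones are generated by small integer vectors, with a size bound that does not depend on the right-hand side.

**(F2)** There is an effective $C_0$ such that, if a point violates each inequality of a system of small inequalities by at most $\delta\le1/C_0$, then the system has a solution within distance $C_0\delta$ of that point. Indeed, the least possible violation is a small number, so it must be zero, and Hoffman's bound applies.

**(F3)** Suppose an LP with a small matrix has optimal solutions for two right-hand sides. Then each optimal solution for one is close to an optimal solution for the other, within an effective multiple of the distance between the right-hand sides.

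### 2.2 Cascades

A *cascade* with input $x$ is a sequence of polynomially many LPs with small data, called *stages*. Each stage has its own variables and a constant matrix and cost vector. Its right-hand side is affine in $x$ and in the solutions of earlier stages, and it has a unique optimal solution for every input under consideration. An *output* is an affine function, with small coefficients, of $x$ and the stage solutions. We also call an output a cascade.

Cascades are closed under composition, affine combinations, maxima and minima.

**Lemma 1.** *Given a cascade on a rational polytope $X$, one can construct in polynomial time a linear follower satisfying A2 and A3 on $X$ such that every output is a linear function of $(x,y(x))$. Moreover:*

*(i) the graph of $y(\cdot)$ is a union of faces of the polytope defined by $x\in X$ and the follower's constraints;*

*(ii) the outputs have an effective Lipschitz constant;*

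*(iii) $X$ is a finite union of polytopes, called pieces, on which all outputs are affine, and the outputs take small values at the vertices of the pieces.*

*Proof.* Impose the constraints of all stages together and minimize the stage objectives lexicographically. By induction on the stages, the unique minimizer is the vector of stage solutions.

Every non-zero generator of the tangent cone at this minimizer has a lexicographically positive vector of costs. By (F1), the generators can be taken small, uniformly in $x$. Weighting the $j$th objective by $W^{-j}$, for a large enough effective $W$, therefore gives each of them positive cost. The weighted LP thus has the same unique minimizer; compare Sugishita and Carvalho [2025, Lemma 6]. This minimizer is a vertex, so it has an effective bound on $X$. Add box constraints, translate into the non-negative orthant, and add a variable fixed at 1 to absorb constants.

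A dual solution certifying $y(x)$ is supported on tight constraints, and dual feasibility does not depend on $x$. It therefore certifies the whole minimal face containing $(x,y(x))$, which proves (i). Projecting these faces and using (F1) gives (iii), while (ii) follows from (F3). ∎

**Lemma 2.** *For a rational quadratic $q$ on a rational polytope $P$ and a rational $\delta>0$, one can construct in polynomial time a cascade $\tilde q$ such that $\tilde q-q$ is $\delta$-Lipschitz and $|\tilde q-q|\le\delta$ on $P$.*

*Proof.* Let $\operatorname{saw}(u):=\min\{2u,2-2u\}$. On $[0,1]$, the function $u-\sum_{j=1}^k4^{-j}\operatorname{saw}^{\circ j}(u)$ is the piecewise affine interpolant of $u^2$ at the multiples of $2^{-k}$ [Yarotsky, 2017]. Its error is at most $2^{-k}$ and is $2^{-k}$-Lipschitz. Write $q$ as an affine function plus a linear combination of squares of affine functions with values in $[0,1]$ on $P$. Replace each square by its interpolant, with $k$ large enough. ∎

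### 2.3 From algorithms to cascades

Linear followers can reproduce any continuous piecewise affine map if their size is unrestricted [Hempel et al., 2015]. We need polynomial size. Recent work obtains polynomial-size $(\max,+,-)$-circuits for support functions, such as that of the matching polytope, from efficient optimization [VEF, 2026]. The next proposition is a tool of the same kind, and we claim no priority for the principle. We give a proof because we need zero sets and rational slopes.

The proof combines the decomposition of Frank and Tardos [1987] with repeated bit extraction, as in Daskalakis et al. [2009], and a median, as in Lu et al. [2021].

**Proposition 1.** *Let $D\subseteq\mathbb R^n$ be a finite union of polytopes $D_\alpha$, each described by small inequalities, and let $g:D\to\mathbb R$ be affine on each $D_\alpha$. Suppose that, at rational points, membership in $D$ can be decided and $g$ can be computed exactly in polynomial time. Then one can construct in polynomial time cascades $T\ge0$ and $V$ on $\mathbb R^n$ such that $T$ vanishes exactly on $D$ and $V=g$ on $D$.*

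*Proof.* **Step 1: decomposition.** Put $d:=n+1$ and $w^0:=(1,x)$. Choose an effective integer $H$ such that all inequalities of all $D_\alpha$ can be written as $\ell^\top w^0\ge0$ with $\ell\in\mathcal L:=\{\ell\in\mathbb Z^d\mid\|\ell\|_1\le H\}$. Let $N:=2^{d^2}(4H)^d$, and let $L$ be the least integer with $2^{1-L}N\le1/(4H)$.

For each level $i=0,\dots,d-1$, put $s_i:=\|w^i\|$. If $s_i=0$, set $w^{i+1}:=0$. Otherwise take a dyadic vector $\tilde u$ within $2^{1-L}$ of $w^i/s_i$. The algorithm of Lenstra et al. [1982] finds in polynomial time an integer $r_i\in[1,N]$ and $p^i\in\mathbb Z^d$ with $\|r_i\tilde u-p^i\|\le1/(4H)$. Set

$$w^{i+1}:=r_iw^i-s_ip^i.$$

Then $\|w^{i+1}\|\le s_i/(2H)$ and $\|p^i\|\le N$. Every coordinate in which $w^i/s_i$ equals $0$ or $\pm1$ vanishes in $w^{i+1}$. The support therefore shrinks at each level, $w^d=0$, and

$$w^0=\sum_i\frac{s_i\,p^i}{r_0\cdots r_i},\tag{1}$$

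where sums run over the levels with $s_i>0$.

For $\ell\in\mathcal L$ we have $|\ell^\top w^{i+1}|\le s_i/2$. Hence $\ell^\top w^0$ has the sign of the first non-zero number among $\ell^\top p^0,\ell^\top p^1,\dots$, and is zero if there is none. Put $M:=2HN$, $\bar p^{-1}:=0$ and $\bar p^i:=M\bar p^{i-1}+p^i$. The sign of $\ell^\top\bar p^i$ obeys the same rule, applied to the first $i+1$ numbers.

Call an integer vector $(\xi_0,\xi)$ *accepted* if $\xi_0>0$ and $\xi/\xi_0\in D$. Let $\Gamma(\xi_0,\xi):=\xi_0g(\xi/\xi_0)$ for accepted vectors, and let $\Gamma:=0$ otherwise. Define $\chi_i:=0$ if $\bar p^i$ is accepted and $\chi_i:=1$ if not, and put

$$c_i:=\frac{\Gamma(\bar p^i)-M\,\Gamma(\bar p^{i-1})}{r_0\cdots r_i}.$$

We claim that

$$\sum_is_i\chi_i=0\iff x\in D,\qquad\text{and}\qquad\sum_is_ic_i=g(x)\ \text{ for }x\in D.\tag{2}$$

Suppose $x\in D_\alpha$, where $g(x)=\gamma^\top(1,x)$ on $D_\alpha$. Each $\bar p^i$ is non-zero, has a non-negative leading coordinate, and satisfies the homogenized inequalities of $D_\alpha$. Since $D_\alpha$ is bounded, the leading coordinate is positive. Thus $\bar p^i$ is accepted and $\Gamma(\bar p^i)=\gamma^\top\bar p^i$, so (1) gives $\sum_is_ic_i=g(x)$. Conversely, the last $\bar p^i$ has the same signs as $w^0$ on all of $\mathcal L$, so it is accepted only if $x\in D$. This proves (2).

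**Step 2: a cascade that may fail.** Fix $0<\theta\le2^{-L}$. At level $i$ write $s:=s_i$, and represent a bit $\beta$ by the real number $\beta s$. For each coordinate $j$, start from $a_1:=w^i_j$ and compute, for $k=1,\dots,L$,

$$b_k:=\min\{s,\max\{0,a_k/\theta-s\}\},\qquad a_{k+1}:=2a_k+s-2b_k.$$

We say that the computation *fails* if $\theta s<a_k<2\theta s$ at some step of some level.

Suppose it does not fail and $s>0$. Then $b_k\in\{0,s\}$, and induction gives $-s\le a_k\le(1+2^{k-1}\theta)s$. Consequently $\sum_{k=1}^L2^{-k}(2b_k/s-1)$ is within $2^{1-L}$ of $w^i_j/s$. We use this number as $\tilde u_j$.

A bit $b$ from an earlier level is brought to the current scale by $\min\{b,s\}$. Boolean gates are simulated by $\min\{b,b'\}$ and $s-b$. A polynomial-size Boolean circuit therefore supplies the scaled bits of $r_i$, $p^i$, $\chi_i$ and $c_i$. A bit with scaled value $b$ multiplies $w^i_j$ through $\max\{-b,\min\{w^i_j,b\}\}$. This yields $w^{i+1}$ and $s\chi_i$.

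To obtain $sc_i$, treat its positive and negative parts separately. Consider a fraction $\nu/\nu'$ with integers $0\le\nu\le2^k$ and $\nu'\ge1$. The number $s\nu$ is a linear combination of scaled bits. Let $b'_j$ be the scaled binary digits of $\nu'-1$, and use the stage

$$\min\Big\{y\ \Big|\ y+\sum_j2^jz_j\ge s\nu,\quad z_j\le y,\quad z_j\le2^kb'_j\Big\}.$$

The function $y\mapsto y+\sum_j2^j\min\{y,2^kb'_j\}$ is an increasing bijection of $\mathbb R$. The stage therefore has a unique solution for every real right-hand side, and for correct bits it returns $y=s\nu/\nu'$.

If $s=0$, all these quantities vanish. We have thus built a cascade that computes both sums in (2) unless it fails.

**Step 3: few thresholds fail.** Up to and including the first failure, $s$ and $a_k$ are values $\ell^\top w^0$ of integer forms with $\|\ell\|_1\le H_1:=2^L(2N)^d$. This bound does not depend on $\theta$. Put $R:=dH_1^d$.

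For fixed $x$, the positive values of all such forms are covered by at most $d$ intervals $[t_j,Rt_j]$. To see this, let $t_1$ be the least positive value and let $t_{j+1}$ be the least value above $Rt_j$. Suppose that the forms giving $t_1,\dots,t_j$ are linearly independent and that the form giving $t_{j+1}$ lies in their span. Its coefficients are at most $H_1^d$ in absolute value by Cramer's rule, so $t_{j+1}\le Rt_j$, a contradiction. All the chosen forms are therefore independent.

It follows that a failing threshold lies in one of at most $d^2$ open intervals $\big(t_j/(2Rt_k),\,Rt_j/t_k\big)$. Run Step 2 with the thresholds $\theta=(2R^2)^{-h}$ for $h=1,\dots,2d^2+1$. Each interval contains at most one of them, so a strict majority of the copies is correct at every $x$. Let $T$ and $V$ be the medians of the two outputs, computed by a sorting network. By (2), they have the required properties. ∎

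### 2.4 Combinatorial local search

As a side observation, the local optima of combinatorial problems can be reproduced as well.

**Proposition 2.** *Given a Boolean circuit computing $\omega:\{0,1\}^n\to\mathbb Z$, one can construct in polynomial time a BLP with $\mathcal X=[0,1]^n$ whose locally optimal solutions are exactly the binary vectors that no single flip improves. Its leader's objective equals $\omega$ on $\{0,1\}^n$.*

*Proof.* By Proposition 1, there is a cascade $V_i$ that interpolates $\omega$ linearly along the edges of the cube in direction $i$. Let $\Lambda$ be effective and larger than the Lipschitz constants of all $V_i$ on the cube. Put

$$f_i:=V_i-\tfrac12\min\{x_i,1-x_i\}-\Lambda\sum_{j\ne i}\min\{x_j,1-x_j\},\qquad f:=\max_if_i.$$

Moving a fractional $x_j$ with $j\ne i$ toward a nearest integer increases $f_i$. Along an edge in direction $i$, the function $f_i$ is convex with slopes in $\frac12+\mathbb Z$. Hence $\operatorname{Loc}(f_i)$ consists of the vertices that flipping bit $i$ does not improve.

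A local maximizer of $f$ is a local maximizer of every $f_i$ attaining the maximum there, and at a vertex all $f_i$ equal $\omega$. Lemma 1 turns $f$ into a BLP. ∎

There is no polynomial-time reduction from finding a local optimum of a BLP to such a local search problem unless NP = coNP. It would make a problem in PLS NP-hard [Johnson et al., 1988].

## 3 Proof of the main result

The argument has three steps.

(i) We describe a polyhedral set that contains all candidate local maximizers of $q$, together with an improving segment from each false candidate (Lemma 3).

(ii) We build a cascade that rises along these segments and combine it with an approximation of $q$. This proves Theorem 2 and then Theorem 1(a).

(iii) We prove Theorem 1(b) by mixing two copies of the BLP.

### 3.1 Candidates and improving segments

Let $P=\{z\mid Az\le b\}$, where $A$ has $m$ rows, and let $q(z)=z^\top Qz+c^\top z+c_0$ with $Q$ symmetric. After scaling $q$, we may assume that $Q$ is integral. Write $s(z):=b-Az$ and $I(z):=\{i\mid s_i(z)=0\}$. For $J\subseteq\{1,\dots,m\}$, define

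$$L_J:=\{z\mid A_Jz=b_J,\ \nabla q(z)\perp\ker A_J\},\qquad K:=\bigcup_J(L_J\cap P).$$

A point $z\in P$ lies in $K$ if and only if $z\in L_{I(z)}$, so membership in $K$ is decidable in polynomial time. For every union $Z$ of faces of $P$, we have $\operatorname{Loc}(q,Z)\subseteq K$.

The identity $q(z)-q(z')=\frac12(\nabla q(z)+\nabla q(z'))^\top(z-z')$ shows that $q$ is constant on each non-empty $L_J$. Its value $v_J$ there is small. In particular, $q(K)$ is finite.

**Lemma 3.** *There are a set $E$ with $K\subseteq E\subseteq P$, a function $v:E\to q(K)$ and an effective $\gamma$ such that:*

*(i) $(E,v)$ satisfies the hypotheses of Proposition 1;*

*(ii) $v=q$ on $K$, and $q(z)-v(z)\ge\gamma\operatorname{dist}(z,K)^2$ on $E$;*

*(iii) if $\Phi$ is a face of $P$ and $z^*\in(K\cap\Phi)\setminus\operatorname{Loc}(q,\Phi)$, then $(E\cap\Phi)\setminus K$ contains a segment $(z^*,z']$.*

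*Proof.* We first show that, in the situation of (iii), there is a small integer vector $u_0$ in the tangent cone of $\Phi$ at $z^*$ with

$$q(z^*+tu_0)-q(z^*)\ge t^2\quad\text{for all sufficiently small }t>0.\tag{3}$$

If $\nabla q(z^*)^\top u>0$ for some tangent direction $u$, one of the generators in (F1) works. Otherwise $z^*$ is a KKT point of $q$ on $\Phi$. The tangent directions orthogonal to $\nabla q(z^*)$ then form a face of the tangent cone, called the critical cone, which is described by rows of $A$.

A KKT point of a QP is a local maximizer if and only if $u^\top Qu\le0$ on the critical cone [Majthay, 1971, Contesse, 1980]. The maximum of $u^\top Qu$ over the intersection of this cone with the unit ball is therefore positive. It is attained at a small point [Vavasis, 1990]. Clearing denominators gives $u_0^\top Qu_0\ge1$, and (3) follows.

Choose an effective $\gamma_0$ with $\gamma_0\|u_0\|_2^2\le1$ for all these vectors $u_0$. For non-empty $L_J$, let $\pi_J$ be the orthogonal projection onto $L_J$. Let $U_J$ consist of the rational vectors of norm one that are orthogonal to the direction space of $L_J$ and have encoding length at most $\lambda$. The polynomial bound $\lambda$ is chosen so that $U_J$ contains the normalized component of each $u_0$ orthogonal to that space, whenever this component is non-zero.

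For $u\in U_J$ and an effective $\tau$ specified below, let $E_{J,u}$ be the set of points $z=\bar z+tu\in P$ such that

$$
\begin{gathered}
\bar z\in L_J,\qquad 0\le t\le\tau,\qquad \nabla q(\bar z)^\top u+t\,u^\top Qu\ge\gamma_0t,\\
s_i(z)+t\le s_j(z)\quad\text{for all }i\in J,\ j\notin J.
\end{gathered}\tag{4}
$$

Let $E$ be the union of $K$ and all the sets $E_{J,u}$. Since $u$ is fixed, (4) is linear in $(\bar z,t)$. Thus each $E_{J,u}$ is a polytope described by small inequalities. For $t>0$, the third condition in (4) is equivalent to $q(z)-v_J\ge\gamma_0t^2$. For $t=0$, we have $z\in L_J\cap P\subseteq K$.

A point of $E_{J,u}$ violates the system defining $L_J\cap P$ by at most an effective multiple of $t$. If $\tau$ is small enough, (F2) shows that $L_J\cap P$ is non-empty and within distance $C_1t$ of that point, with $C_1$ effective. Decrease $\tau$ until $|q-v_J|$ on $E_{J,u}$ is less than half the gap between distinct values $v_{J'}$. Then setting $v:=v_J$ on $L_J\cap P$ and on $E_{J,u}$ is consistent on overlaps. Statement (ii) holds with $\gamma:=\gamma_0/C_1^2$.

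To test whether a rational $z\notin K$ lies in $E$, sort its slacks. Since $t>0$, the last condition in (4) forces $J$ to be one of the $m+1$ initial segments of this order. For each of them, the only possible choice is

$$\bar z=\pi_J(z),\qquad t=\|z-\bar z\|,\qquad u=(z-\bar z)/t.$$

We can check $u\in U_J$ and (4) directly, and read off $v(z)$. This proves (i).

For (iii), put $J:=I(z^*)$ and $z:=z^*+t'u_0$ with $t'>0$ sufficiently small. By (3), $z\notin L_J$. The difference $z-\pi_J(z)$ equals $tu$, where $u\in U_J$ and $0<t\le t'\|u_0\|_2$. Hence $q(z)-v_J\ge t'^2\ge\gamma_0t^2$. The slack condition holds because $s_i(z^*)=0<s_j(z^*)$ for $i\in J$ and $j\notin J$. Thus $z\in E_{J,u}\cap\Phi$. Finally, $z\notin K$ because $q(K)$ is finite and $q(z)$ is slightly larger than $q(z^*)$. ∎

### 3.2 From quadratic to linear objectives

Apply Proposition 1 to $(K,0)$ and to $(E,v)$. We obtain a cascade with outputs $\rho\ge0$, $T\ge0$ and $V$ such that

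$$K=\{\rho=0\},\qquad E=\{T=0\},\qquad V=v\ \text{ on }E.$$

Fix pieces of $P$ for these three outputs, as in Lemma 1(iii). Let $\mu$ be an effective lower bound on the positive values of $\rho$ and $T$ at their vertices. Since $\rho$ is Lipschitz and vanishes on $K$, Lemma 3(ii) gives an effective $\gamma_1$ with

$$q-V\ge\gamma_1\rho^2\quad\text{on }E.\tag{5}$$

Also, $V$ is constant on every convex subset of $E$, because it is continuous and $v(E)$ is finite.

Set $\kappa:=\gamma_1\mu/2$ and

$$h:=V+\kappa\rho-\Lambda T.$$

Here $\Lambda$ is effective and so large that $h\le\min_Pq-1$ at every vertex of a piece where $T>0$. Note that $h\ge\min_Pq$ on $E$ and $h=q$ on $K$. Put $\eta:=\frac13\min\{1,\kappa\mu\}$.

**Proposition 3.** *Let $Z$ be a union of faces of $P$.*

*(i) If $z\in\operatorname{Loc}(h,Z)\setminus K$, then $h(z)\le q(z)-3\eta$.*

*(ii) $\operatorname{Loc}(h,Z)\cap K=\operatorname{Loc}(q,Z)$.*

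*Proof.* (i) Write $z$ as a convex combination, with positive weights, of vertices of one piece. These vertices lie in the minimal face of $P$ containing $z$, so their convex hull lies in $Z$. On this hull $h$ is affine and has a local maximum at the relative interior point $z$. Hence $h$ is constant there.

If $T>0$ at one of the vertices, then $h(z)\le\min_Pq-1$, and we are done. Otherwise the hull lies in $E$. Then $V$ is constant on it, and hence so is $\rho$. Since $z\notin K$, we get $\rho(z)\ge\mu$. By (5),

$$q(z)-h(z)\ge\rho(z)\big(\gamma_1\rho(z)-\kappa\big)\ge\kappa\mu.$$

(ii) Let $z^*\in K\cap Z$. If $z^*\notin\operatorname{Loc}(q,Z)$, then $z^*\notin\operatorname{Loc}(q,\Phi)$ for some face $\Phi\subseteq Z$ containing $z^*$. On the segment given by Lemma 3(iii) we have $T=0$, $V=q(z^*)$ and $\rho>0$. Thus $h>h(z^*)$ on that segment, and $z^*\notin\operatorname{Loc}(h,Z)$.

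Now let $z^*\in\operatorname{Loc}(q,Z)$. Take a piece $\Delta$ and a face $\Phi\subseteq Z$ that both contain $z^*$. Let $w$ be a vertex of $\Delta\cap\Phi$, which is also a vertex of $\Delta$. If $T(w)>0$, then $h(w)<h(z^*)$.

If $T(w)=0$, then $[z^*,w]\subseteq E\cap\Phi$ and $V=q(z^*)$ on this segment. If $\rho(w)$ were positive, (5) would give $q>q(z^*)$ on $(z^*,w]$, contradicting local optimality. So $\rho(w)=0$ and $h(w)=h(z^*)$.

It follows that $h\le h(z^*)$ on $\Delta\cap\Phi$. These finitely many sets cover a neighborhood of $z^*$ in $Z$, so $z^*\in\operatorname{Loc}(h,Z)$. ∎

The function $h$ is correct on $K$ but may have other local maximizers. An approximation of $q$ has the opposite defect: all its local maximizers lie near $K$, where it may be wrong. In their maximum, each function covers the errors of the other.

**Proof of Theorem 2.** Take $\tilde q$ from Lemma 2, with an effective $\delta\le\eta/2$ to be fixed, and put

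$$g:=\tilde q-\eta,\qquad f:=\max\{h,g\}.$$

Then $q-\frac32\eta\le g\le q-\frac12\eta$ on $P$.

Let $z\in\operatorname{Loc}(g,Z)$ and $u\in\ker A_{I(z)}$. Both directions $\pm u$ are feasible in $Z$, and $g-q$ is $\delta$-Lipschitz. Hence $|\nabla q(z)^\top u|\le\delta\|u\|$. Apply this to a small basis of the kernel. For small $\delta$, (F2) gives $\operatorname{dist}(z,K)\le C_2\delta$ with $C_2$ effective.

The function $h-q$ vanishes on $K$ and has an effective Lipschitz constant. Neither this constant nor $C_2$ depends on $\delta$. We can therefore fix $\delta$, independently of $Z$, so that

$$h(z)>q(z)-\tfrac12\eta\ge g(z)\quad\text{for all }z\in\operatorname{Loc}(g,Z).\tag{6}$$

Now let $z\in\operatorname{Loc}(f,Z)$. Then $z$ is a local maximizer of each of $h$ and $g$ that attains the maximum at $z$. By (6), $g$ does not attain it. Thus $z\in\operatorname{Loc}(h,Z)$ and $h(z)>g(z)\ge q(z)-\frac32\eta$, so $z\in K$ by Proposition 3(i).

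On $K$ we have $h=q>g$, so $f=h$ on a neighborhood of $K$. Proposition 3(ii) now gives $\operatorname{Loc}(f,Z)=\operatorname{Loc}(q,Z)$, and $f=q$ on this set. ∎

**Proof of Theorem 1(a).** Fix a complementarity pattern in the follower's KKT conditions and impose $x\in\mathcal X$. This gives a polyhedron described by small inequalities. By A3, its projection onto $(x,y)$ is a convex subset of the graph of $y(\cdot)$. Hence $y(\cdot)$ is affine on its projection onto $x$. These polytopes cover $\mathcal X$.

At rational points, $y(x)$ is computable in polynomial time [Kozlov et al., 1980]. By Proposition 1, each coordinate of $y(x)$ is a cascade. Lemma 1 then gives a linear follower with a unique response $\hat y(x)$, such that $y(x)$ is linear in $(x,\hat y(x))$. The graph $Z$ of $\hat y$ is a union of faces of a polytope $P$, and $x\mapsto(x,\hat y(x))$ is a homeomorphism from $\mathcal X$ onto $Z$.

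Regard $q$ as a quadratic function on $P$ and apply Theorem 2. Composing the resulting cascade with $x\mapsto(x,\hat y(x))$ gives a cascade $f$ on $\mathcal X$ with $\operatorname{Loc}(f)=\operatorname{Loc}(F)$ and $f=F$ on this set. By Lemma 1, $f$ is the leader's objective of a BLP satisfying A1–A3.

The global optima coincide because they are the local optima of largest value. Both objectives are continuous and take finitely many values on their common set of local optima. For either one, a local optimum is therefore strict exactly when it is isolated in that set. ∎

### 3.3 From a BLP to a QP

We start from a bilinear reformulation, as in the duality gap penalty of Anandalingam and White [1990]. Put

$$P:=\{(x,y)\mid x\in\mathcal X,\ A_2x+By\le b_2,\ y\ge0\},\qquad\varphi_c(x):=\max\{c^\top y\mid(x,y)\in P\}.$$

The tangent cone argument of Lemma 1 gives an effective $W$ such that, on $\mathcal X$,

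$$\varphi_{Wd_2\pm d_1}(x)=\varphi_{Wd_2}(x)+\max_{y\in\mathcal R(x)}(\pm d_1^\top y).$$

Hence $f(x)=a^\top x+\varphi_c(x)-\varphi_{c'}(x)$. Here $(c,c')=(Wd_2+d_1,\,Wd_2)$ in the optimistic version, and $(c,c')=(Wd_2,\,Wd_2-d_1)$ in the pessimistic version.

Let $\Pi$ be the polyhedron $\{\pi\ge0\mid B^\top\pi\ge c'\}$, intersected with an effective box containing all its vertices. For $z=(x,y)$, define

$$\beta_\pi(z):=a^\top x+c^\top y-\pi^\top(b_2-A_2x),\qquad\hat f(z):=\max_{\pi\in\Pi}\beta_\pi(z).$$

We call a maximizing $\pi$ *optimal at $z$*. By LP duality, $\hat f(x,y)=f(x)-(\varphi_c(x)-c^\top y)$. Therefore

$$(x,y)\in\operatorname{Loc}(\hat f,P)\iff x\in\operatorname{Loc}(f)\ \text{ and }\ c^\top y=\varphi_c(x).\tag{7}$$

For the forward implication, $y$ is a local, hence global, optimum of an LP, and by (F3) every nearby $x$ has a nearby optimal $y$. The reverse implication follows from $\hat f(x,y)\le f(x)$.

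Maximizing $\beta_\pi(z)$ jointly in $(z,\pi)$ creates spurious local optima, because the multiplier that reveals an improvement may be far from the current one. We therefore add a second copy with weight $\sigma$. At $\sigma=0$, every scaled multiplier of that copy is close to the current point. Consider

$$
\begin{aligned}
\max\quad&\Psi:=(1-\sigma)\beta_\pi(z)+\sigma\beta_{\pi'}(z')-\kappa\big(\|z-z'\|_2^2+\sigma^2\big)\\
\text{s.t.}\quad&z,z'\in P,\qquad0\le\sigma\le1,\qquad p\in(1-\sigma)\Pi,\qquad p'\in\sigma\Pi,
\end{aligned}\tag{8}
$$

where $p=(1-\sigma)\pi$ and $p'=\sigma\pi'$. The variables are $(z,z',\sigma,p,p')$. In these variables $\Psi$ is quadratic, and the constraints describe a polytope.

Let $U$ be a set of small integer generators for all tangent cones of $P$, as in (F1). Choose a new effective constant $\kappa$ with the following properties.

**(K1)** For every vertex $\pi$ of $\Pi$ and every $u\in U$, either $\nabla\beta_\pi^\top u=0$ or $|\nabla\beta_\pi^\top u|>\kappa(1+\|u\|_2^2)$.

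**(K2)** Distinct values $\beta_\pi(w)$, for vertices $\pi$ of $\Pi$ and $w$ of $P$, differ by more than $2\kappa$.

**Proposition 4.** *The local maximizers of (8) are exactly the points $(z,z,0,\pi,0)$ with $z\in\operatorname{Loc}(\hat f,P)$ and $\pi$ optimal at $z$.*

*Proof.* Every such point is a local maximizer, since $\Psi\le(1-\sigma)\hat f(z)+\sigma\hat f(z')$ everywhere, with equality at that point.

Conversely, let $(z,z',\sigma,p,p')$ be a local maximizer. The objective is affine in $p$ and in $p'$. Hence $\pi$ is optimal at $z$ if $\sigma<1$, and $\pi'$ is optimal at $z'$ if $\sigma>0$.

*Case 1: $\sigma=1$.* Optimality in $z$ gives $z=z'$. Replacing $(\sigma,p,p')$ by $(1-t,\,t\pi',\,(1-t)\pi')$ increases $\Psi$ by $\kappa(2t-t^2)$ for small $t>0$. This case is impossible.

*Case 2: $0<\sigma<1$.* Choose vertices $\bar\pi$ and $\bar\pi'$ of $\Pi$ that have positive weight in convex decompositions of $\pi$ and $\pi'$. They are optimal at $z$ and $z'$, respectively. Let $\Phi$ be the minimal face of $P$ containing $z$, and let $u$ be parallel to $\Phi$. The point

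$$(z+tu,\ z',\ \sigma+t,\ p-t\bar\pi,\ p'+t\bar\pi')\tag{9}$$

is feasible for all $t$ near zero. Along this line, the coefficient of $t^2$ in $\Psi$ is

$$-\nabla\beta_{\bar\pi}^\top u-\kappa(1+\|u\|_2^2).$$

It must be non-positive for both $u$ and $-u$. The members of $U$ parallel to $\Phi$ span its direction space, so (K1) shows that $\beta_{\bar\pi}$ is constant on $\Phi$. Thus $\beta_{\bar\pi}(z)$ is one of the values in (K2). Perturbing $z'$ instead of $z$ gives the same conclusion for $\beta_{\bar\pi'}(z')$.

For $u=0$, the coefficient of $t$ along (9) must vanish. This means

$$\beta_{\bar\pi'}(z')-\beta_{\bar\pi}(z)=2\kappa\sigma\in(0,2\kappa),$$

which contradicts (K2).

*Case 3: $\sigma=0$.* Then $p'=0$, and optimality in $z'$ gives $z'=z$. Suppose $z\notin\operatorname{Loc}(\hat f,P)$. Near $z$, the function $\hat f$ is the maximum of the $\beta_{\bar\pi}$ over the vertices $\bar\pi$ optimal at $z$. For one of these vertices, some generator $u\in U$ of the tangent cone at $z$ satisfies $\nabla\beta_{\bar\pi}^\top u>0$.

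For small $t>0$, the feasible point $(z,\ z+tu,\ t,\ (1-t)\pi,\ t\bar\pi)$ has value

$$\hat f(z)+t^2\big[\nabla\beta_{\bar\pi}^\top u-\kappa(1+\|u\|_2^2)\big].$$

By (K1), this exceeds $\hat f(z)$, a contradiction. ∎

**Proof of Theorem 1(b).** Combine (7) with Proposition 4. The fiber over $x\in\operatorname{Loc}(f)$ is an affine copy of the product of the optimal sets of $y$ and $\pi$, so it is a polytope, and $\Psi=f(x)$ on it. The quadratic part of $\Psi$ is negative semidefinite on the subspace where $\sigma=0$ and $x=x'=0$. This subspace has codimension $2n+1$, which bounds the number of positive eigenvalues. ∎

**Corollary 1.** *Consider QPs over polytopes, optimistic or pessimistic BLPs under A1–A2, and problems (QBP) under A1–A3. Each of the following tasks is polynomial-time equivalent across these classes:*

- *finding a locally optimal solution, or a point within a given Euclidean distance of one;*
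- *deciding whether a locally optimal solution exists in a given rational polyhedron with value in a given rational interval;*
- *counting the connected components of the set of locally optimal solutions.*

*Proof.* The first two claims follow directly from Theorem 1. For the third, the points $(z,z,0,\pi,0)$ with $y$ and $\pi$ optimal for $x$ form a compact set. Within this set, $\operatorname{Loc}(\Psi)$ is the full preimage of $\operatorname{Loc}(f)$. The projection between them is therefore a closed surjection with connected fibers, and so induces a bijection of components. ∎

Rescaling the variables magnifies distances by any factor of polynomial encoding length. Corollary 1 therefore derives each of the two distance-$c^n$ hardness theorems, for QPs and for BLPs, from the other.

## 4 Concluding remarks

Theorem 1 makes precise the equivalence suggested by Prokopyev and Ralphs [2026] for the objects their paper studies. For example, the local maximizers of $x^\top(A+\frac12I)x$ on the simplex are the normalized indicator vectors of the maximal cliques of the graph with adjacency matrix $A$ [Bomze, 1997]. Theorem 1(a) gives a BLP on the simplex with exactly these local optima. The combinatorial side of the equivalence holds locally in only one direction, unless NP = coNP (Section 2.4).

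Three of our restrictions cannot be dropped.

- **Degree two.** The cubic $6x-x^3$ on $[0,2]$ has the unique local maximizer $\sqrt2$. The objective of a rational BLP with one leader's variable has rational breakpoints, so it cannot reproduce this set.
- **A unique response in part (a).** Let $x\in[0,2]$, and let the follower be indifferent on $\{y\ge0\mid y_1\le1,\ y_2\le x,\ y_2\le2y_1\}$. For $q=y_2^2+4y_1^2-6y_1$, checking the vertices gives the optimistic objective $\max\{0,x^2-2\}$. Its set of local maximizers is $[0,\sqrt2)\cup\{2\}$, which again has an irrational endpoint.
- **No coupling constraints in part (b), unless P = NP.** With coupling constraints, feasibility of a bounded BLP is NP-complete [Sugishita and Carvalho, 2026]. A QP over a polytope has a local maximizer exactly when that polytope is non-empty.

The QP in part (b) has about twice as many variables as the primal-dual form of the BLP. The BLP in part (a) has polynomial size but is far too large for computation, and both constructions may use coefficients of exponential magnitude. We have not shown that either preserves saddle points or the topology of superlevel sets. Whether a polynomial-time reformulation can preserve these as well remains open.

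## References

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195:783–792, 2022.

G. Anandalingam and D. J. White. A solution method for the linear static Stackelberg problem using penalty functions. *IEEE Transactions on Automatic Control*, 35:1170–1173, 1990.

C. Audet, P. Hansen, B. Jaumard, and G. Savard. Links between linear bilevel and mixed 0–1 programming problems. *Journal of Optimization Theory and Applications*, 93:273–300, 1997.

I. M. Bomze. Evolution towards the maximum clique. *Journal of Global Optimization*, 10:143–164, 1997.

L. Contesse. Une caractérisation complète des minima locaux en programmation quadratique. *Numerische Mathematik*, 34:315–332, 1980.

C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39:195–259, 2009.

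S. Dempe and J. Dutta. Is bilevel programming a special case of a mathematical program with complementarity constraints? *Mathematical Programming*, 131:37–48, 2012.

J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024. arXiv:2311.13738.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

A. B. Hempel, P. J. Goulart, and J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Transactions on Automatic Control*, 60:1064–1069, 2015.

D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37:79–100, 1988.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

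A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53:5465–5506, 2021.

A. Majthay. Optimality conditions for quadratic programming. *Mathematical Programming*, 1:359–365, 1971.

K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129, 1987.

O. A. Prokopyev and T. K. Ralphs. On the complexity of finding locally optimal solutions in bilevel linear optimization. *Operations Research*, 2026. COR@L Technical Report 24T-015-R1.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

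N. Sugishita and M. Carvalho. Price of coupling in multilevel linear programming. arXiv:2605.25100, 2026.

S. A. Vavasis. Quadratic programming is in NP. *Information Processing Letters*, 36:73–77, 1990.

[VEF] Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

L. Vicente, G. Savard, and J. Júdice. Descent approaches for quadratic bilevel programming. *Journal of Optimization Theory and Applications*, 81:379–399, 1994.

W. Xia, J. C. Vera, and L. F. Zuluaga. Globally solving nonconvex quadratic programs via linear integer programming techniques. *INFORMS Journal on Computing*, 32:40–56, 2020.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
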